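\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\Top}{\textsc{Top}}
\newcommand{\Bottom}{\textsc{Bottom}}
\newcommand{\Switch}{\textsc{Switch}}
\newcommand{\Drop}{\textsc{Drop}}
\newcommand{\Select}{\textsc{Select}}
\newcommand{\Start}{\textsc{Start}}
\newcommand{\Finish}{\textsc{Finish}}
\newcommand{\win}{\mathrm{in}}
\newcommand{\wout}{\mathrm{out}}
\newcommand{\gridvtx}[2]{\ifodd\numexpr#1+#2\relax
  \fill (#1,#2) circle (5pt);\else
  \draw[fill=white] (#1,#2) circle (5pt);\fi}
\newcommand{\gridcol}[3]{\foreach \yy in {#2,...,#3}{\gridvtx{#1}{\yy}}}
\newcommand{\gridrow}[3]{\foreach \xx in {#2,...,#3}{\gridvtx{\xx}{#1}}}

\begin{document}

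\begin{frontmatter}

\title{The longest path problem is NP-complete in solid grid graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A longest path between two vertices of a rectangular grid graph can be
found in linear time, and it has been asked whether polynomial time
suffices for all solid grid graphs, i.e.\ grid graphs without holes. We
show that it does not, unless P${}={}$NP. The longest path problem, with
or without given end-vertices, and the longest cycle problem are
NP-complete already in column-convex grid graphs, where every column is
a single interval. In this class it is NP-complete even to decide
whether some cycle visits all vertices of one color. Moreover, for every
fixed $\varepsilon>0$, it is NP-hard to approximate any of the three
lengths within an additive error of $N^{1-\varepsilon}$, where $N$ is
the number of vertices.
\end{abstract}

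\begin{keyword}
solid grid graph \sep longest path \sep longest cycle \sep
NP-completeness.

MSC: 05C38; 05C85; 68Q17.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The longest path problem asks for a simple path that visits as many
vertices of a graph as possible. It contains the Hamiltonian path
problem and is therefore NP-hard \cite{GJ}, and it has no polynomial-time
constant-factor approximation unless P${}={}$NP \cite{KMR}. In several
classes of graphs, polynomial-time algorithms for Hamiltonicity were
later extended to longest paths. Interval graphs \cite{IMN} and
cocomparability graphs \cite{MC} are two examples.

A grid graph is a finite induced subgraph of the square lattice, and it
is solid if it has no holes. Itai \textit{et al.} \cite{IPS} proved that
the Hamiltonian path and cycle problems are NP-complete in grid graphs,
and they solved the path problem in rectangles. Chen \textit{et al.}
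\cite{CST} parallelized the solution for rectangles. Umans and Lenhart
\cite{UL} found a polynomial-time algorithm for Hamiltonian cycles in
all solid grid graphs, and Sheffield \cite{Sh} studied this problem by
means of height functions. The hardness proofs of \cite{IPS}, and those
for narrower classes of grid graphs \cite{A+,DR}, draw a planar graph in
the lattice. Its faces become holes, so this method does not apply to
solid grid graphs.

For longest paths, Keshavarz-Kohjerdi \textit{et al.} \cite{KBA} gave a
linear-time algorithm in rectangles. Keshavarz-Kohjerdi and Bagheri
\cite{KB} turned it into a constant-time parallel algorithm, and they
closed their paper by asking whether the problem is polynomially
solvable in solid grid graphs. Later work has mostly treated one shape
at a time. There are algorithms for Hamiltonian paths in L-shaped and
C-shaped grid graphs \cite{KBL,KBC}, for longest paths in odd-sized
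O-shaped grid graphs \cite{KBO}, and for Hamiltonian cycles in certain
rectangles with a triangular hole \cite{CX}. Approximations have also
been studied \cite{ZL}. In particular, Asgharian Sardroud and Bagheri
\cite{AB} gave a $2/3$-approximation for the longest cycle problem in
solid grid graphs, and noted that its exact complexity was open.

In this paper we answer both questions. The longest path problem, with
or without given end-vertices, and the longest cycle problem are
NP-complete in solid grid graphs. This remains true for column-convex
grid graphs, in which each column is one interval. In that class it is
NP-complete to decide whether a cycle attains the bound obtained by
counting the colors of a chessboard coloring (Theorem \ref{thm:white}).
It is also NP-hard to approximate the optimal lengths within an additive
error of $N^{1-\varepsilon}$ in graphs with $N$ vertices (Theorem
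\ref{thm:main}). So, unless P${}={}$NP, neither the algorithm of
\cite{UL} nor those of \cite{KBA,KB} can be extended to longest paths
in this class, even with polynomial time on polynomially many
processors.

Our graphs consist of a wide corridor with small two-peaked pieces,
called crowns, on its roof. Counting colors forces a cycle through all
white vertices to cross the corridor in many parallel strands. These
form long closed loops, which have to be merged. The cycle must omit one
vertex in every crown, and the position of this vertex decides which of
two groups of loops the crown can merge. All other merges take place in
pairs of adjacent columns. Such a pair can merge any two neighboring
loops that cross it, but it performs only one merge. The loops thus
carry information along the corridor while the columns carry it across,
and no holes are needed.

Several ingredients are known. Our pairs of columns are closely related
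to the alternating strips of \cite{UL}, and our color count is the usual
argument behind height functions \cite{Th,Sh}. Cycles are merged along
parallel edges as in \cite{CST,KB}. We start from a variant of the
all-or-nothing flow problem (see \cite{BCW}), and we let two arcs of
different weights cross at a node as in \cite{DLP,J+}.

The rest of the paper is arranged as follows. Section 2 collects
definitions and basic facts. Section 3 introduces a combinatorial
problem about merging loops and proves that it is NP-hard. Section 4
realizes this problem in column-convex grid graphs. The hardness results
are derived in Section 5, and Section 6 concludes.

\section{Preliminary results}

A \textit{grid graph} is a finite set of points of $\mathbb{Z}^2$, with
an edge between any two points at distance one. The $y$-axis points
upward, and we speak of the left, right, upper and lower edge of a
vertex. As in \cite{KB}, the point $(x,y)$ is \textit{white} if $x+y$ is
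even and \textit{black} otherwise, and the \textit{length} of a path or
cycle is its number of vertices. We write $[a,b]$ for the set of
integers from $a$ to $b$.

A connected grid graph is \textit{solid} if each of its bounded faces is
a unit square. It is \textit{column-convex} if the vertices with any
given $x$-coordinate occupy an interval of rows. A column-convex grid
graph is solid, because every lattice point inside one of its cycles
lies vertically between two vertices of that cycle and is therefore a
vertex.

The colors alternate along a cycle. Hence, if a grid graph has $\omega$
white vertices, then each of its cycles has even length at most
$2\omega$, with equality if and only if the cycle visits all white
vertices. We need a local form of this count.

\begin{lem}\label{lem:count}
Let $H$ be a union of disjoint cycles in a grid graph, and let $X$ be a
set of vertices. Suppose that $H$ has $b$ black and $w$ white vertices
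in $X$. Among the edges of $H$ with exactly one end in $X$, let $b'$
have a black end in $X$ and let $w'$ have a white end in $X$. Then
$2(b-w)=b'-w'$.
\end{lem}
\begin{proof}
Both $2b-b'$ and $2w-w'$ are the number of edges of $H$ inside $X$.
\end{proof}

Let $ab$ and $cd$ be edges of a $2$-regular graph. Replacing them by
$ac$ and $bd$ is called an \textit{exchange}. If the two edges lie on
different cycles, the exchange merges these cycles into one.

The only external result used in our proofs is the following.

\begin{thm}[\cite{GJ}, problem SP2]\label{thm:x3c}
Given a family of $3$-element subsets of $[1,u]$, it is NP-complete to
decide whether some subfamily partitions $[1,u]$.
\end{thm}

\section{The loop merging problem}

We begin with a flow problem whose arcs obey a first-in first-out rule,
as in a queue layout \cite{HR}.

\begin{defn}
A \textit{queue network} has nodes $1,\dots,z$, where $z\ge2$, and arcs
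$e_1,\dots,e_m$. Parallel arcs are allowed. The tail of each arc is
smaller than its head, the tails and the heads both form nondecreasing
sequences, and every node except $z$ is a tail. Each arc $e$ has a
positive integer weight $w(e)$, and a positive integer $F$ is given. All
numbers are written in unary.

For a set $S$ of arcs, let $\wout_S(v)$ and $\win_S(v)$ be the total
weights of the arcs of $S$ with tail $v$ and with head $v$. Put $f_1=F$,
$f_z=-F$, and $f_v=0$ for the other nodes. The set $S$ is
\textit{feasible} if $\wout_S(v)-\win_S(v)=f_v$ for every node $v$.
\end{defn}

\begin{lem}\label{lem:flow}
It is NP-hard to decide whether a queue network has a feasible set.
\end{lem}
\begin{proof}
Take an instance of Theorem \ref{thm:x3c} with $g$ triples. We may
assume that every element lies in some triple. We create the nodes one
after another and keep a queue of arcs that have no head yet. Each node
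\textit{takes} some arcs from the front of the queue and becomes their
head, and then \textit{appends} some new arcs as their tail. Numbering
the arcs in order of creation gives the required monotonicity.
\begin{enumerate}
\item For each triple $T$, the first node appends an arc of weight
$\sum_{i\in T}i$.
\item For each triple $T$ in turn, a node takes the arc of $T$ and
appends three arcs whose weights are the elements of $T$.
\item As long as some arc in the queue is heavier than the next one, fix
such a pair and go once around the queue. The pair is taken by one node,
which appends two arcs with the same weights in the opposite order. Each
other arc is taken by its own node, which appends one arc of the same
weight.
\item For $i=1,\dots,u$, a node takes all arcs of weight $i$ and appends
one arc of weight $i$.
\item The last node takes the remaining $u$ arcs. We put
$F=1+2+\dots+u$.
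\end{enumerate}
Each round of step 3 removes one inversion among $3g$ weights. So the
construction takes polynomial time, and the queue is sorted when step 4
begins.

The condition at a node of step 2 says that $S$ contains all four of its
arcs or none. The condition at a node of step 3 says that an outgoing
arc is in $S$ if and only if the incoming arc of the same weight is.
Indeed, for $0<a<b$ the sums $0,a,b,a+b$ are distinct. The condition at
the last node says that all its arcs are in $S$. Given this, the
condition at a node of step 4 says that exactly one of its incoming arcs
is in $S$. The condition at the first node follows from the others by
summation. Hence the feasible sets correspond to the subfamilies that
partition $[1,u]$.
\end{proof}

The next problem describes the behavior of our grid graphs. For now a
loop is only a name.

\begin{defn}
A \textit{program} is a sequence of instructions acting on a list of
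\textit{loops}, which is ordered from top to bottom. The instructions
are:
\begin{itemize}
\item \Top: insert a new loop at the top;
\item \Bottom: insert a new loop at the bottom;
\item \Switch: leave the list unchanged;
\item \Drop: remove the top loop;
\item $\Select(p,q)$, where $p,q\ge1$: remove the top $p+q+1$ loops.
\end{itemize}
The list has exactly one loop at the beginning and at the end, and it is
never empty.
\end{defn}

A \textit{gap} is a pair of loops that are consecutive in the list at
some time. It is \textit{alive} while both loops are in the list. Each
insertion creates exactly one gap, between the new loop and an older
one, and no other instruction creates a gap. Therefore the gaps are the
edges of a tree on the set of all loops.

We denote the loops removed by $\Select(p,q)$, from top to bottom, by
$\lambda_{-p},\dots,\lambda_q$. The $p$ gaps among
$\lambda_{-p},\dots,\lambda_0$ form the \textit{upper side} of this
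instruction, and the $q$ gaps among $\lambda_0,\dots,\lambda_q$ form its
\textit{lower side}. No gap belongs to two sides.

\begin{defn}
A \textit{solution} of a program picks one side of every \Select. It
also assigns to each gap outside the picked sides a \Switch\ that is
executed while this gap is alive. Different gaps must receive different
switches. The \textit{loop merging problem} asks whether a given program
has a solution.
\end{defn}

\begin{lem}\label{lem:program}
The loop merging problem is NP-hard.
\end{lem}
\begin{proof}
Given a queue network, put $k_v=z+1-v$. The program has phases
$v=1,\dots,z$, and phase $v$ has three steps.
\begin{enumerate}
\item For each arc $e$ with tail $v$, in order, execute \Bottom, then
\Switch, and then $k_vw(e)$ times \Bottom. The $k_vw(e)+1$ new loops
form the \textit{bundle} of $e$. The gaps inside the bundle are the
\textit{lower gaps} of $e$, and the gap created by the first \Bottom\ is
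a \textit{joint}. For $e_1$ we omit the first two instructions and use
the initial loop as the first loop of the bundle.
\item If $v=1$, execute $k_1F$ times \Switch. If $v=z$, execute $F$
times \Bottom, which creates $F$ \textit{final gaps}.
\item For each arc $e$ with head $v$, in order, execute $k_vw(e)$ times
\Top, which creates the \textit{upper gaps} of $e$. Then execute
$k_vw(e)$ times \Switch, followed by $\Select(k_vw(e),k_{v'}w(e))$,
where $v'$ is the tail of $e$.
\end{enumerate}
The program ends with $F-1$ times \Drop. Its length is polynomial.

Bundles are inserted at the bottom in the order $e_1,\dots,e_m$, and the
arcs are treated in the same order in step 3. So the \Select\ of $e$
removes exactly the bundle of $e$ and the loops just inserted above it.
Its two sides are the upper gaps and the lower gaps of $e$. The list is
never empty, since each phase inserts some loops at the bottom that it
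does not remove. One loop remains at the end.

Encode a choice of sides by the set $S$ of arcs whose upper side is
picked. The gaps that need a switch are then the joints, the final gaps,
the lower gaps of the arcs in $S$, and the upper gaps of the other arcs.
Let $D_v$ be the number of these gaps that are created in phase $v$, and
let $P_v$ be the number of switches in phase $v$. Each joint contributes
one to both numbers, and each arc $e\notin S$ with head $v$ contributes
$k_vw(e)$ to both. Comparing the remaining contributions, and using
$k_z=1$, we obtain
\begin{equation}\label{eq:balance}
D_v-P_v=k_v\bigl(\wout_S(v)-\win_S(v)-f_v\bigr).
\end{equation}
Thus $S$ is feasible if and only if $D_v=P_v$ for all $v$.

Suppose that $S$ is feasible. Give each joint the switch that follows
its creation. Give the upper gaps of each $e\notin S$ the switches that
follow their creation. The other gaps of phase $v$ that need a switch
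are lower gaps or final gaps. They are alive at every switch in steps 2
and 3 of that phase. As $D_v=P_v$, enough of these switches are left,
and we obtain a solution.

Conversely, let $S$ come from a solution. A gap can only receive a
switch of its own phase or of a later phase. Hence
\[
\sigma_j:=\sum_{v\ge j}(D_v-P_v)\le0\qquad(1\le j\le z).
\]
Put $c_1=1/k_1$, and $c_j=1/k_j-1/k_{j-1}$ for $j>1$. All $c_j$ are
positive. By (\ref{eq:balance}),
\[
\sum_{j=1}^{z}c_j\sigma_j=\sum_{v=1}^{z}\frac{D_v-P_v}{k_v}
=\sum_{v=1}^{z}\bigl(\wout_S(v)-\win_S(v)-f_v\bigr)=0 .
\]
So every $\sigma_j$ is zero. Then $D_v=P_v$ for all $v$, and $S$ is
feasible. The claim now follows from Lemma \ref{lem:flow}.
\end{proof}

\section{The grid construction}

In this section we turn a program $\Pi$ into a column-convex grid graph
$G(\Pi)$. It has one \textit{block} for each instruction, preceded by a
block \Start\ and followed by a block \Finish. We first define the piece
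that implements \Select.

\begin{defn}
For $p,q\ge1$, the \textit{crown} $K(p,q)$ is the grid graph with vertex
set
\[
\{(x,y): y\ge0,\quad y-4p-1\le x\le4q+1-y,\quad |x|\ge3y-5\};
\]
see Figure \ref{fig:crown}. The black vertices of its row $0$ are its
\textit{terminals}. They are the vertices $(4i\pm1,0)$ with
$-p\le i\le q$, and we name them by their $x$-coordinates.
\end{defn}

Every column of a crown is an interval starting in row $0$. The
reflection $x\mapsto-x$ preserves colors and maps $K(p,q)$ to $K(q,p)$.

\begin{defn}\label{def:blocks}
Suppose that the list has $n$ loops before an instruction, and put
$h=4n-2$. The block of the instruction has the following columns,
numbered from $0$.
\begin{itemize}
\item \Top: one column $[-1,h+3]$.
\item \Bottom: one column $[-3,h+1]$.
\item \Switch: two columns $[0,h]$.
\item \Drop: the columns $[0,h]$ and $[1,h-2]$.
\item $\Select(p,q)$: put $r=4(p+q)+2$. The \textit{body} has the
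columns $[j,h]$ for $j=0,\dots,r+1$. The block consists of the body and
the crown $K(p,q)$, translated by $(4p+1,h+1)$. Thus the crown stands on
the columns $0,\dots,r$.
\end{itemize}
The \textit{entries} of the block are the $2n$ white vertices
$(0,0),(0,2),\dots,(0,h)$. Its \textit{exits} are all the black vertices
of its last column.

The block \Finish\ has the columns $[0,2],[0,1],[0,1]$, the entries
$(0,0)$ and $(0,2)$, and no exits. The block \Start\ is its left-right
mirror image with the colors interchanged. It has two black exits and no
entries. Entries and exits are called \textit{ports}.
\end{defn}

If the list has $n'$ loops after the instruction, then the block has
$2n'$ exits, spaced two rows apart. The top vertex of the last column is
always an exit. We place the blocks side by side from left to right,
shifting them vertically so that the entries of each block are the right
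neighbors of the exits of the previous one. These translations respect
the colors. The resulting grid graph is $G(\Pi)$. It is connected and
column-convex.

An edge from an exit to an entry is a \textit{link}. The lower edge of a
terminal is a \textit{stem}. The construction has two properties that
will be used in the color count.
\begin{itemize}
\item[(P1)] An edge between two consecutive blocks is a link if and only
if its left end is black.
\item[(P2)] The edges leaving a crown are the lower edges of its row
$0$. Such an edge is a stem if and only if its end in the crown is
black.
\end{itemize}
For (P2), note that the last column of the previous block and the column
$r+1$ of the body both end in row $h$, below the crown.

We \textit{label} the entries of a block from top to bottom with the
loops in the list before the instruction, using each loop twice. We
label the exits in the same way with the list after the instruction. The
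ports of \Start\ and \Finish\ are labeled with the initial and the last
remaining loop, respectively. The two ends of a link have the same
label.

\begin{defn}
A \textit{pattern} of a block is a subgraph of the block which, together
with the links at the ports, gives degree two to all its vertices. It
must contain every vertex of the block, with one exception: a pattern of
a \Select\ block omits exactly one vertex, which is a black vertex of
the crown. Such a pattern must also contain all stems and no other edge
leaving the crown.

The union of all links and one pattern of each block is a
\textit{regular cover} of $G(\Pi)$.
\end{defn}

A regular cover is a union of disjoint cycles that contains all white
vertices. When we study a pattern, we count the links as \textit{used}
edges, and all other edges between blocks as unused. A vertex is
\textit{saturated} once two of its edges are known to be used. Figure
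\ref{fig:blocks} shows some patterns.

\begin{figure}[tb]
\centering
\begin{tikzpicture}[scale=0.48]
\begin{scope}
\foreach \y in {0,2,4,6}
  \draw[very thick] (-0.8,\y)--(0,\y)--(0,\y+1)--(0.8,\y+1);
\draw[very thick] (0.8,-1)--(0,-1)--(0,-3)--(0.8,-3);
\gridcol{0}{-3}{7}
\node at (0,-4.3) {(a)};
\end{scope}
\begin{scope}[xshift=5cm]
\draw[very thick] (-0.8,6)--(0,6)--(0,4)--(-0.8,4);
\foreach \y in {0,2}
  \draw[very thick] (-0.8,\y)--(0,\y)--(0,\y+1)--(1,\y+1)--(1,\y+2)--(1.8,\y+2);
\gridcol{0}{0}{6}\gridcol{1}{1}{4}
\node at (0.5,-4.3) {(b)};
\end{scope}
\begin{scope}[xshift=11cm]
\draw[very thick] (-0.8,0)--(1.8,0);
\foreach \y in {2,4,6}
  \draw[very thick] (-0.8,\y)--(0,\y)--(0,\y-1)--(1,\y-1)--(1,\y)--(1.8,\y);
\gridcol{0}{0}{6}\gridcol{1}{0}{6}
\node at (0.5,-4.3) {(c)};
\end{scope}
\begin{scope}[xshift=17cm]
\draw[very thick] (-0.8,2)--(0,2)--(0,4)--(-0.8,4);
\draw[very thick] (1.8,2)--(1,2)--(1,4)--(1.8,4);
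\draw[very thick] (-0.8,6)--(0,6)--(0,5)--(1,5)--(1,6)--(1.8,6);
\draw[very thick] (-0.8,0)--(0,0)--(0,1)--(1,1)--(1,0)--(1.8,0);
\gridcol{0}{0}{6}\gridcol{1}{0}{6}
\node at (0.5,-4.3) {(d)};
\end{scope}
\end{tikzpicture}
\caption{\small Patterns for $n=2$: (a) \Bottom, (b) \Drop, (c) a
straight pattern of \Switch, (d) the turn of \Switch\ at row $3$.}
\label{fig:blocks}
\end{figure}

The block \Finish\ has the pattern
\[
(0,0),\ (1,0),\ (2,0),\ (2,1),\ (1,1),\ (0,1),\ (0,2),
\]
and \Start\ has its mirror image. The next three lemmas treat the other
blocks.

\begin{lem}\label{lem:forced}
\begin{enumerate}
\item Each \Top, \Bottom\ or \Drop\ block has exactly one pattern. It
consists of a path between the two ports of the inserted or removed
loop, and of paths joining the other entries to the other exits in
order.
\item In the body of a \Select\ block there is exactly one way to give
all vertices degree two, using the links and stems and no other edge
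leaving the body. It consists of paths that join the two entries of
$\lambda_i$ to the terminals $4i-1$ and $4i+1$, for $-p\le i\le q$, and
the other entries to the exits in order.
\end{enumerate}
\end{lem}
\begin{proof}
Consider a run of consecutive vertices of one column, outside the crown,
whose lowest vertex is white and whose highest vertex is black. Call the
run \textit{rising} if all its white vertices use their left edges, none
of its black vertices does, and its highest vertex does not use its
upper edge. The highest vertex must then use its lower and right edges.
This saturates the white vertex below it, so the argument repeats. Hence
every black vertex of a rising run uses its lower and right edges, and
all vertices of the run are saturated. Each path entering the run leaves
it one row higher.

\textit{Case} 1. \Bottom\ and \Top. In \Bottom, the run $[0,h+1]$ is
rising. The white vertex in row $-2$ uses no horizontal edge, so it
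joins the two lowest exits. The block \Top\ is the vertical mirror image
of \Bottom.

\textit{Case} 2. \Drop. The vertex $(0,h-1)$ does not use its left edge
and has no right neighbor. So it joins the two highest entries. Then the
run $[0,h-3]$ of column $0$ is rising, and consequently so is all of
column $1$.

\textit{Case} 3. \Select. We show by induction that, in column $j$ of
the body, the left edges are used exactly at the white vertices. This
holds for $j=0$. If $j$ is even, the white vertex $(j,h)$ is saturated
by its left edge and a stem, and the run $[j,h-1]$ is rising. If $j$ is
odd, the black vertex $(j,h)$ does not use its upper edge, and the run
$[j,h]$ is rising. In both cases the right edges are used exactly at the
black vertices, which gives the statement for the next column. It
follows that the path from the entry $(0,h-2i)$ reaches the stem at
$(2i,h)$, for $0\le i\le r/2$. So the highest $2(p+q+1)$ entries are
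joined to the terminals from left to right. The other paths reach the
exits in order.

In each case the edges found give every vertex degree two, which proves
existence.
\end{proof}

\begin{lem}\label{lem:switch}
A \Switch\ block has patterns of both of the following kinds, and no
others.
\begin{enumerate}
\item A \emph{straight} pattern consists of paths joining each entry to
the exit in the same row.
\item For each odd $y\in[1,h-1]$, the \emph{turn} at row $y$ consists of
a path joining the entries in rows $y-1$ and $y+1$, a path joining the
exits in these rows, and paths joining each other entry to the exit in
the same row.
\end{enumerate}
\end{lem}
\begin{proof}
Call the horizontal edges of the block \textit{rungs}. Suppose that a
pattern uses $\rho_0$ rungs in even rows, $\rho_1$ rungs in odd rows,
and $\nu$ vertical edges in column $0$. Each of the $2n$ vertices of
this column in even rows has a link, and the $2n-1$ others have none.
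Summing degrees gives $\nu+\rho_0=2n$ and $\nu+\rho_1=4n-2$. So
$\rho_1-\rho_0=2n-2$. As $\rho_1\le 2n-1$, there are two cases.

\textit{Case} 1. All odd rungs and exactly one even rung are used. The
even rung joins an entry to an exit and saturates its row.

\textit{Case} 2. No even rung is used, and exactly one odd rung, in row
$y$, is unused. Both vertices of row $y$ must use their two vertical
edges. This joins the entries in rows $y\pm1$ and the exits in these
rows, and it saturates all three rows.

In both cases, proceed upward and downward from the saturated rows. The
next row is odd and its rung is used. Both its vertices must be joined
to the following even row. This connects the entry and the exit of that
even row and saturates both rows. Repeating the argument determines the
pattern. It is straight in Case 1 and a turn in Case 2. The same
description constructs a pattern for every choice of the exceptional
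rung.
\end{proof}

The ports in rows $y-1$ and $y+1$ either have the same label, or their
labels form a gap that is alive. In the second case we say that the turn
\textit{serves} this gap. A \Switch\ can serve any gap that is alive,
and each of its patterns serves at most one gap.

We now turn to the crown, in its own coordinates. For $i\ge1$ and
$k\ge0$, the \textit{arch} $A(i,k)$ is the following path between the
terminals $4i-1$ and $4i+1$. From each of the two terminals a
\textit{leg} takes alternately one step left and one step up, until it
reaches row $k$. The two legs are then joined through the vertex
$(4i-k,k)$. So the arch occupies
\begin{equation}\label{eq:arch}
[4i-2-y,\,4i+1-y]\ \text{in each row } y<k,\qquad
[4i-1-k,\,4i+1-k]\ \text{in row } k .
\end{equation}
The arches $A(i,i+1)$ with $1\le i\le q$ are the \textit{right high
arches}. The top row of $A(i,i+1)$ is $[3i-2,3i]$, and $3i-2$ is the
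smallest positive coordinate in row $i+1$ of the crown. Hence, by
(\ref{eq:arch}), these arches partition the vertices of the crown with
$x>0$, except for the terminal $1$. The $p$ \textit{left high arches}
are defined by reflection.

\begin{figure}[tb]
\centering
\begin{tikzpicture}[scale=0.56]
\foreach \x in {-9,-7,...,13}{
  \draw[very thick] (\x,0)--(\x,-0.7);
  \node at (\x,-1.2) {\scriptsize $\x$};}
\draw[very thick] (-3,0)--(-2,0)--(-2,1)--(-1,1)--(-1,2)--(-3,2)--(-3,1)
  --(-4,1)--(-4,0)--(-5,0);
\draw[very thick] (-7,0)--(-6,0)--(-6,1)--(-5,1)--(-5,2)--(-4,2)--(-4,3)
  --(-6,3)--(-6,2)--(-7,2)--(-7,1)--(-8,1)--(-8,0)--(-9,0);
\draw[very thick] (-1,0)--(0,0)--(0,1)--(1,1)--(1,2)--(4,2)--(4,3)--(7,3)
  --(7,4)--(9,4)--(9,3)--(10,3)--(10,2)--(11,2)--(11,1)--(12,1)--(12,0)
  --(13,0);
\draw[very thick] (1,0)--(2,0)--(2,1)--(5,1)--(5,2)--(9,2)--(9,1)--(10,1)
  --(10,0)--(11,0);
\draw[very thick] (3,0)--(5,0);
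\draw[very thick] (7,0)--(6,0)--(6,1)--(8,1)--(8,0)--(9,0);
\draw[densely dotted,thick] (3,0)--(3,1) (4,0)--(4,1) (6,1)--(6,2)
  (7,1)--(7,2);
\gridrow{0}{-9}{13}\gridrow{1}{-8}{12}
\gridrow{2}{-7}{-1}\gridrow{2}{1}{11}
\gridrow{3}{-6}{-4}\gridrow{3}{4}{10}
\gridrow{4}{7}{9}
\draw (8,3) circle (11pt);
\end{tikzpicture}
\caption{\small The crown $K(2,3)$ with its stems, the left high arches,
the low arches, and the paths $O$ and $I$. The circled vertex is
omitted. The exchanges insert the dotted edges.}
\label{fig:crown}
\end{figure}

\begin{lem}\label{lem:crown}
The following statements and their mirror images hold for a
$\Select(p,q)$ block.
\begin{enumerate}
\item A pattern that contains all vertices of the crown with $x>0$
contains all right high arches.
\item There is a pattern whose part in the crown consists of the left
high arches and of paths joining the pairs of terminals
\[
\{-1,4q+1\},\ \{1,3\},\ \{5,7\},\ \dots,\ \{4q-3,4q-1\}.
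\]
\end{enumerate}
\end{lem}
\begin{proof}
1. We use downward induction on $i$. Suppose that the pattern contains
$A(j,j+1)$ for all $j$ with $i<j\le q$. These arches and their stems
saturate all vertices of the crown with $x>0$ and $x+y\ge4i+2$.

Consider the black vertices $(4i+1-y,y)$ for $0\le y\le i+1$. Their
right and upper neighbors are absent or saturated. So they use their
left and lower edges, the lower edge being a stem when $y=0$. This
saturates the white vertices $(4i-y,y)$ for $0\le y\le i$.

The black vertex $(3i-2,i+1)$ has no left neighbor and no upper
neighbor. So it uses its right and lower edges, which saturates
$(3i-1,i+1)$.

Now the right and upper neighbors of the black vertices $(4i-1-y,y)$,
for $0\le y\le i$, are saturated. These vertices therefore use their
left and lower edges. The edges found inside the crown form $A(i,i+1)$.
All the black vertices considered have $x\ge3i-2>0$, so they do belong
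to the pattern.

2. Take the left high arches and the \textit{low arches} $A(i,i-1)$ for
$1\le i\le q-1$. We add two paths $O$ and $I$; see Figure
\ref{fig:crown}. Each is described by a sequence of row segments. A
segment is traversed from left to right, and consecutive segments are
joined by a vertical edge. The path $O$ consists of
\begin{itemize}
\item $[-1,0]$ in row $0$ and $[0,1]$ in row $1$;
\item $[3y-5,3y-2]$ in row $y$, for $y=2,\dots,q$;
\item $[3q-2,3q]$ in row $q+1$;
\item $[4q-y,4q+1-y]$ in row $y$, for $y=q,q-1,\dots,0$.
\end{itemize}
The path $I$ consists of
\begin{itemize}
\item $[1,2]$ in row $0$, and $[3y-1,3y+2]$ in row $y$ for
$y=1,\dots,q-1$, with the segment in row $q-1$ extended by the vertex
$(3q,q-1)$;
\item $[4q-2-y,4q-1-y]$ in row $y$, for $y=q-2,q-3,\dots,0$.
\end{itemize}
So $O$ joins the terminals $-1$ and $4q+1$, and $I$ joins the terminals
$1$ and $4q-1$.

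We check the rows to the right of the left high arches. In a row
$y\le q-2$, the paths $O$ and $I$ fill all positions up to $3y+2$. By
(\ref{eq:arch}), the low arches then fill $[3y+3,4q-3-y]$, and $I$ and
$O$ fill the last four positions. In row $q-1$, the paths $O$ and $I$
fill all positions up to $3q$, and $O$ fills the last two. In row $q$,
the path $O$ fills all positions except $3q-1$. It also fills row $q+1$.
Hence the paths are disjoint, and they cover the crown except for the
black vertex $(3q-1,q)$.

For $1\le i\le q-1$, the low arch $A(i,i-1)$ contains the edge from
$(3i,i-1)$ to $(3i+1,i-1)$, and $I$ contains the parallel edge from
$(3i,i)$ to $(3i+1,i)$. Replace these two edges by the two vertical
edges between their ends. This cuts $I$ in row $i$, leads the earlier
part of $I$ to the terminal $4i-1$, and connects the later part to the
terminal $4i+1$. After all $q-1$ exchanges, the terminals are paired as
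stated. Together with Lemma \ref{lem:forced}, this gives a pattern.
\end{proof}

We call the pattern of Lemma \ref{lem:crown}(2) the \textit{lower
pattern}, and its mirror version the \textit{upper pattern}. We have now
seen that every block has a pattern. So $G(\Pi)$ always has a regular
cover, whether or not $\Pi$ has a solution. This fact determines the
form of all cycles through the white vertices.

\begin{lem}\label{lem:regular}
Every cycle of $G(\Pi)$ that contains all white vertices is a regular
cover.
\end{lem}
\begin{proof}
Let $C$ be such a cycle, and let $H$ be any regular cover. Both contain
all white vertices, and each has as many black vertices as white ones.
So $C$ omits as many vertices as $H$, and this number is the number of
crowns.

Apply Lemma \ref{lem:count} with $X$ equal to a crown. By (P2), the
cover $H$ uses every edge leaving $X$ from a black vertex and none
leaving it from a white vertex. So $b'-w'$ has its largest possible
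value for $H$. It follows that $C$ has at most as many black vertices in
$X$ as $H$. Thus $C$ omits at least one vertex of every crown. Hence it
omits exactly one black vertex of every crown, and nothing else.

Now let $X$ be either a crown or the union of all blocks to the left of
some block. The numbers $b$ and $w$ are the same for $C$ and $H$, and
therefore so is $b'-w'$. By (P1) and (P2), this value is again the
largest possible. So $C$ uses all edges leaving $X$ from black vertices
and none from white vertices. This means that $C$ uses all links and
stems, and no other edge between blocks or leaving a crown.
\end{proof}

\begin{lem}\label{lem:equiv}
The graph $G(\Pi)$ has a cycle through all white vertices if and only if
$\Pi$ has a solution.
\end{lem}
\begin{proof}
Let $C$ be such a cycle. By Lemma \ref{lem:regular}, it induces a
pattern in each block. These patterns consist of paths between ports,
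because $C$ is not contained in one block.

For each \Select, consider the omitted vertex of its crown. If it has
$x\le0$, pick the upper side. By Lemmas \ref{lem:forced} and
\ref{lem:crown}, each of $\lambda_1,\dots,\lambda_q$ then has its two
entries joined to each other. So the other paths through the crown have
both labels among $\lambda_{-p},\dots,\lambda_0$. If the omitted vertex
has $x>0$, pick the lower side; the symmetric statement then holds.

Let $\Gamma$ be the forest on all loops whose edges are the gaps that
lie in a picked side or are served by a turn. By the previous paragraph
and Lemmas \ref{lem:forced} and \ref{lem:switch}, each path of a pattern
joins two ports whose labels lie in the same component of $\Gamma$. The
same is true of each link. But $C$ is connected and contains ports with
every label, so $\Gamma$ is connected. Since the gaps form a tree,
$\Gamma$ contains all of them. Assign to each gap outside the picked
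sides a switch that serves it. No switch serves two gaps, so this is a
solution.

Conversely, take a solution. In a \Switch\ that is assigned to a gap,
use the turn that serves this gap. In the other switches, use straight
patterns. In each \Select, use the upper or lower pattern according to
the picked side. In the remaining blocks, use the patterns found above.
We obtain a regular cover $H$ whose patterns consist of paths between
ports. Replace each of these paths by an edge. This gives a $2$-regular
graph $Q$ on the ports, and it suffices to show that $Q$ is connected.

Define another $2$-regular graph $Q_0$ on the ports. It agrees with $Q$,
except that every \Switch\ is straight and every \Select\ joins the two
entries of each removed loop to each other. Then $Q_0$ has exactly one
cycle for each loop, formed by all ports with that label.

We pass from $Q_0$ to $Q$ by one exchange for each gap. A turn is one
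exchange, between edges belonging to the two loops of the gap that it
serves. For a lower pattern, name the entries by their terminals. For
$i=1,\dots,q$ in turn, replace
\[
\{-1,4i-3\},\ \{4i-1,4i+1\}\qquad\text{by}\qquad
\{-1,4i+1\},\ \{4i-3,4i-1\}.
\]
This exchange involves an edge at a port of $\lambda_{i-1}$ and an edge
at a port of $\lambda_i$. After the $q$ exchanges we have the pairing of
Lemma \ref{lem:crown}(2). Upper patterns are symmetric.

By induction, the cycles at each stage correspond to the components of
the forest of the gaps treated so far. Indeed, the gaps form a tree, so
the next gap joins two different components and its exchange merges two
different cycles. At the end all gaps have been treated. So $Q$, and
hence $H$, is a single cycle.
\end{proof}

The whole reduction is summarized in Algorithm \ref{alg:reduction}.

\begin{algorithm}[ht]
\caption{The reduction}\label{alg:reduction}
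\begin{algorithmic}
\STATE \textbf{Input.} A family of $3$-element subsets of $[1,u]$.
\STATE \textbf{Step 1.} Build the queue network of Lemma \ref{lem:flow}.
\STATE \textbf{Step 2.} Translate it into the program $\Pi$ of Lemma
\ref{lem:program}.
\STATE \textbf{Step 3.} Replace each instruction by its block from
Definition \ref{def:blocks}, add \Start\ and \Finish, and return
$G(\Pi)$.
\end{algorithmic}
\end{algorithm}

Steps 1 and 2 take polynomial time. If $\Pi$ has $\ell$ instructions,
the list never has more than $\ell+1$ loops. So each block has $O(\ell)$
columns with $O(\ell)$ vertices each, and Step 3 takes polynomial time
as well.

\section{The hardness results}

\begin{thm}\label{thm:white}
It is NP-complete to decide whether a column-convex grid graph has a
cycle through all its white vertices.
\end{thm}
\begin{proof}
The problem is clearly in NP. It is NP-hard by Lemmas \ref{lem:program}
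and \ref{lem:equiv}, since $G(\Pi)$ is column-convex and is built in
polynomial time.
\end{proof}

In the decision versions of the problems below, the input includes a
number $L$, and the question is whether the optimal length is at least
$L$.

\begin{thm}\label{thm:main}
The following problems are NP-complete in column-convex grid graphs, and
hence in solid grid graphs:
\begin{enumerate}
\item the longest cycle problem;
\item the longest path problem between two given vertices;
\item the longest path problem without given end-vertices.
\end{enumerate}
Moreover, for each of them and every fixed $\varepsilon>0$, it is
NP-hard to approximate the optimal length within an additive error of
$N^{1-\varepsilon}$ in column-convex grid graphs with $N$ vertices.
\end{thm}
\begin{proof}
All three problems are in NP. Let $G=G(\Pi)$ have $N_0$ vertices, of
which $\omega$ are white. The first and the last column of $G$ have two
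vertices each, and these vertices have degree two. Call the edges of
these two columns the \textit{end edges}. Each end edge has a white end,
so a cycle through all white vertices contains both end edges.

For $M\ge1$, place $M$ copies of $G$ side by side, so that the last
column of each copy occupies the same two rows as the first column of
the next. The resulting graph $G_M$ is column-convex. Let $s$ and $t$ be
the upper and the lower vertex of its first column.

\textit{Case} 1. $\Pi$ has a solution. By Lemma \ref{lem:equiv}, each
copy has a cycle of length $2\omega$ containing both end edges. Merge
consecutive cycles by an exchange of their parallel end edges. This
gives a cycle of length $2M\omega$ that contains the edge $st$. Deleting
this edge gives a path of the same length between $s$ and $t$.

\textit{Case} 2. $\Pi$ has no solution. Then every cycle of $G$ has
length at most $2\omega-2$. Let $C$ be a cycle of $G_M$. Consecutive
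copies are joined by only two edges. So, if $C$ meets a copy, then its
part in that copy is one of the following:
\begin{itemize}
\item all of $C$;
\item a path between the two ends of an end edge;
\item two disjoint paths from the first column to the last column.
\end{itemize}
Unless this part is a single edge, adding at most two end edges makes it
a cycle of the copy. In every case it has at most $2\omega-2$ vertices.
Hence $C$ has length at most $2M\omega-2M$. The same bound holds for
every path between $s$ and $t$, since such a path is either the edge
$st$ or is closed to a cycle by that edge.

Thus, for problems 1 and 2, the optimum in $G_M$ is at least $2M\omega$
in Case 1 and at most $2M\omega-2M$ in Case 2.

For problem 3, extend the first column of $G_M$ by $MN_0$ vertices above
$s$ and by $MN_0$ vertices below $t$. The new graph is column-convex.
The second column has only the rows of $s$ and $t$, so the new vertices
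form two pendant paths. A path that avoids one of them has length at
most $2MN_0$. A path that meets both passes through $G_M$ from $s$ to
$t$. So the optimum equals $2MN_0$ plus the optimum of problem 2 in
$G_M$, and the two cases are again separated by $2M$.

Taking $M=1$ proves NP-hardness. For the last statement we may assume
$\varepsilon<1$. Fix an integer $c\ge1/\varepsilon$, and take
$M=(3N_0)^c$. All the graphs above have $N\le3MN_0=(3N_0)^{c+1}$
vertices, which is polynomial in $N_0$. Since $(c+1)(1-\varepsilon)<c$,
we have $N^{1-\varepsilon}<M$. So an estimate with additive error at
most $N^{1-\varepsilon}$ distinguishes Case 1 from Case 2.
\end{proof}

\section{Conclusion and future work}

We showed that the longest path and longest cycle problems are
NP-complete in solid grid graphs, even in column-convex ones. This
answers the questions raised in \cite{KB} and \cite{AB}. Since
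Hamiltonian cycles in solid grid graphs can be found in polynomial time
\cite{UL}, the difficulty lies in choosing which vertices to leave out.

Our reduction omits one vertex for each arc of the network, so it gives
no hardness when only a bounded number of vertices may be omitted. It
also relies on the crowns, which are not convex in the horizontal
direction. It would be interesting to know whether longest paths can be
found in polynomial time when every row and every column of the grid
graph is an interval.

\begin{thebibliography}{00}

\bibitem{A+}
E. M. Arkin, S. P. Fekete, K. Islam, H. Meijer, J. S. B. Mitchell,
Y. N\'u\~nez-Rodr\'{\i}guez, V. Polishchuk, D. Rappaport and H. Xiao,
Not being (super)thin or solid is hard: a study of grid Hamiltonicity,
Comput. Geom., 42:582--605, 2009.

\bibitem{AB}
A. Asgharian Sardroud and A. Bagheri, An approximation algorithm for the
longest cycle problem in solid grid graphs, arXiv:1502.07085, 2015.

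\bibitem{BCW}
H. L. Bodlaender, G. Cornelissen and M. van der Wegen, Problems hard for
treewidth but easy for stable gonality, Proc. WG 2022, LNCS,
13453:84--97, 2022.

\bibitem{CX}
C. Chen and D. Xu, Hamiltonian cycle construction in rectangular grid
graphs with three-stacked triangular holes, arXiv:2611.00364, 2026.

\bibitem{CST}
S. D. Chen, H. Shen and R. Topor, An efficient algorithm for
constructing Hamiltonian paths in meshes, Parallel Computing,
28(9):1293--1305, 2002.

\bibitem{DR}
E. D. Demaine and M. Rudoy, Hamiltonicity is hard in thin or polygonal
grid graphs, but easy in thin polygonal grid graphs, arXiv:1706.10046,
2017.

\bibitem{DLP}
W. Didimo, G. Liotta and M. Patrignani, HV-planarity: algorithms and
complexity, J. Comput. System Sci., 99:72--90, 2019.

\bibitem{GJ}
M. R. Garey and D. S. Johnson, Computers and Intractability: A Guide to
the Theory of NP-Completeness, Freeman, San Francisco, 1979.

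\bibitem{HR}
L. S. Heath and A. L. Rosenberg, Laying out graphs using queues, SIAM J.
Comput., 21(5):927--958, 1992.

\bibitem{IMN}
K. Ioannidou, G. B. Mertzios and S. D. Nikolopoulos, The longest path
problem is polynomial on interval graphs, Proc. MFCS 2009, LNCS,
5734:403--414, 2009.

\bibitem{IPS}
A. Itai, C. H. Papadimitriou and J. L. Szwarcfiter, Hamilton paths in
grid graphs, SIAM J. Comput., 11(4):676--686, 1982.

\bibitem{J+}
B. M. P. Jansen, L. Khazaliya, P. Kindermann, G. Liotta, F. Montecchiani
and K. Simonov, Upward and orthogonal planarity are W[1]-hard
parameterized by treewidth, arXiv:2309.01264, 2023.

\bibitem{KMR}
D. Karger, R. Motwani and G. D. S. Ramkumar, On approximating the
longest path in a graph, Algorithmica, 18(1):82--98, 1997.

\bibitem{KB}
F. Keshavarz-Kohjerdi and A. Bagheri, An efficient parallel algorithm
for the longest path problem in meshes, arXiv:1201.4459, 2012.

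\bibitem{KBL}
F. Keshavarz-Kohjerdi and A. Bagheri, Hamiltonian paths in L-shaped grid
graphs, Theoret. Comput. Sci., 621:37--56, 2016.

\bibitem{KBC}
F. Keshavarz-Kohjerdi and A. Bagheri, Hamiltonian paths in C-shaped grid
graphs, arXiv:1602.07407, 2016.

\bibitem{KBO}
F. Keshavarz-Kohjerdi and A. Bagheri, The longest path problem in
odd-sized O-shaped grid graphs, Int. J. Found. Comput. Sci.,
35(3):353--374, 2024.

\bibitem{KBA}
F. Keshavarz-Kohjerdi, A. Bagheri and A. Asgharian-Sardroud, A
linear-time algorithm for the longest path problem in rectangular grid
graphs, Discrete Appl. Math., 160(3):210--217, 2012.

\bibitem{MC}
G. B. Mertzios and D. G. Corneil, A simple polynomial algorithm for the
longest path problem on cocomparability graphs, SIAM J. Discrete Math.,
26(3):940--963, 2012.

\bibitem{Sh}
S. Sheffield, Computing and sampling restricted vertex degree subgraphs
and Hamiltonian cycles, arXiv:math/0008231, 2000.

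\bibitem{Th}
W. P. Thurston, Conway's tiling groups, Amer. Math. Monthly,
97(8):757--773, 1990.

\bibitem{UL}
C. Umans and W. Lenhart, Hamiltonian cycles in solid grid graphs, Proc.
38th Annual Symposium on Foundations of Computer Science, 496--505,
1997.

\bibitem{ZL}
W. Q. Zhang and Y. J. Liu, Approximating the longest paths in grid
graphs, Theoret. Comput. Sci., 412(39):5340--5350, 2011.

\end{thebibliography}
\end{document}
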